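\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bone}{\mathbf{1}}

\allowdisplaybreaks

\title{\bf The Limits of Welfarist Rules under Unequal Entitlements:\\ Envy-Freeness and Proportionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For indivisible goods and equal entitlements, maximum Nash welfare is the only welfarist rule that guarantees envy-freeness or proportionality up to $k$ goods.
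We determine exactly how far this characterization extends to unequal entitlements, under the usual assumptions that utilities are additive, welfare is strictly increasing, and all agents can receive positive utility.
It extends for envy-freeness if and only if the ratio $R$ of the largest to the smallest entitlement is at most $2k-1$.
It extends for proportionality if and only if none of the $n$ agents is entitled to more than a $k/(n-1)$ share.
Beyond these thresholds no welfarist rule offers the guarantee, and we find the best multiplicative approximation for every $k$ and every vector of entitlements.
Maximum weighted Nash welfare is optimal for proportionality but not for envy-freeness: for fixed $k$, its factor is exponentially small in $R$, while the optimum is $\Theta((\log R)/R)$.
\end{abstract}

\section{Introduction} \label{sec:intro}

In many fair division problems, the agents do not have equal claims to the resource: heirs differ in their closeness to the deceased, and communities differ in size.
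Such claims are modeled by \emph{entitlements}, or \emph{weights}, $w_1,\dots,w_n > 0$ that sum to~$1$.
When the resource consists of indivisible goods, the weighted versions of envy-freeness and proportionality may be unattainable.
One therefore relaxes them to \emph{weighted envy-freeness up to $k$ goods (WEF$k$)} and \emph{weighted proportionality up to $k$ goods (WPROP$k$)}.
Under additive utilities, each of WEF1 and WPROP1 can always be satisfied together with Pareto optimality \citep{ChakrabortyIgSu21,AzizMoSa20}.

A simple way to obtain an efficient allocation is to use a \emph{welfarist rule}, which maximizes an increasing function of the agents' utilities.
With equal weights, the fairness of these rules is well understood.
\citet{CaragiannisKuMo19} proved that \emph{maximum Nash welfare (MNW)}, which maximizes the product of the utilities, guarantees envy-freeness up to one good (EF1).
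\citet{Suksompong23} and \citet{YuenSu23} showed that it is the only such rule, first among additive welfarist rules and then among all continuous ones.
Most recently, \citet{CelineSuTe26} proved that MNW is still the only option if one merely asks for envy-freeness or proportionality up to $k$ goods, for any fixed~$k$.\footnote{Other welfarist rules guarantee EF1 on restricted domains, such as integer utilities \citep{MontanariScSu25,CelineSuYu26} or normalized utilities with two agents \citep{EckartPsVe24}.}

Much less is known for unequal weights.
The standard candidate is \emph{maximum weighted Nash welfare (MWNW)}, which raises each utility to the agent's weight before taking the product.
\citet{ChakrabortyIgSu21} showed that MWNW satisfies a weak variant of WEF1, but that for each~$k$ there are weights for which it violates WEF$k$.
It can also violate WPROP1 \citep{ChakrabortyScSu21} and a range of related notions \citep{ChakrabortySeSu22}.
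These counterexamples concern a single rule at specially chosen weights.
They do not tell us for which weights the characterization of \citet{CelineSuTe26} survives, or whether another welfarist rule is fairer when it does not.

In this note, we answer both questions for all $n \ge 2$, all $k \ge 1$, and all weights.
As in earlier work, we consider additive utilities, strictly increasing welfare functions, and profiles in which every agent can receive positive utility.
The welfare function may be discontinuous and may be tailored to the weights.
Let $w_{\max}$ and $w_{\min}$ be the largest and the smallest weight, and let $R = w_{\max}/w_{\min}$.
We show that a welfarist rule can guarantee WEF$k$ if and only if $R \le 2k-1$, and WPROP$k$ if and only if $(n-1)w_{\max} \le k$.
Whenever such a rule exists, it is MWNW up to tie-breaking.
In particular, any inequality among the weights rules out WEF1 for all welfarist rules.

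Our main results are tight bounds beyond these thresholds.
For WPROP$k$, the best multiplicative approximation is $k/((n-1)w_{\max})$, and MWNW attains it.
For WEF$k$, the best approximation depends only on $k$ and $R$; for $k = 1$, it is
\[
\frac{\rho}{R} = (2+o(1))\cdot\frac{\log_2 R}{R} \quad \text{as } R\to\infty, \qquad \text{where } \rho\,(2^\rho - 1) = R^2 .
\]
It is attained by a Nash product whose largest and smallest exponents are in ratio $\rho$ rather than $R$.
By contrast, MWNW guarantees only $R/(2^R-1)$.
For instance, when $R = 10$, MWNW guarantees less than $0.01$-WEF1, our rule guarantees about $0.45$-WEF1, and no welfarist rule does better.
Both impossibility bounds hold even for integer utilities and regardless of how ties are broken.

\section{Preliminaries} \label{sec:prelim}

There is a set $N = \{1,\dots,n\}$ of $n \ge 2$ agents with positive weights $\bw = (w_1,\dots,w_n)$ summing to~$1$, and we write $R = w_{\max}/w_{\min}$.
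We fix $n$, $\bw$, and a positive integer $k$ throughout.
A \emph{profile} specifies a finite set $G$ of goods and an additive utility function $u_i : 2^G \to \mathbb{R}_{\ge 0}$ for each $i\in N$.
An \emph{allocation} $A = (A_1,\dots,A_n)$ partitions $G$ into possibly empty bundles, and its \emph{utility vector} is $(u_1(A_1),\dots,u_n(A_n))$.
We call a profile \emph{positive-admitting} if some allocation has a utility vector in $(0,\infty)^n$, and \emph{identical-good} if each agent is indifferent among all goods.
For $\alpha\in(0,1]$, an allocation $A$ is
\begin{itemize}
\item \emph{$\alpha$-WEF$k$} if for all $i,j\in N$, some $B\subseteq A_j$ with $|B|\le k$ satisfies $u_i(A_i)/w_i \ge \alpha\cdot u_i(A_j\setminus B)/w_j$;
\item \emph{$\alpha$-WPROP$k$} if for all $i\in N$, some $B\subseteq G\setminus A_i$ with $|B|\le k$ satisfies $u_i(A_i\cup B) \ge \alpha\cdot w_i\, u_i(G)$.
\end{itemize}
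We omit $\alpha$ when it equals~$1$.

A \emph{welfare function} is a non-decreasing function $f : [0,\infty)^n\to[-\infty,\infty)$ that is strictly increasing in each coordinate on $(0,\infty)^n$.
It may depend on $n$, $\bw$, and $k$.
The \emph{welfarist rule with function $f$} can choose any allocation whose utility vector maximizes $f$ in the given profile.
The rule \emph{guarantees} a property if, in every positive-admitting profile, all allocations that it can choose have the property.
It \emph{fails} the property on a profile if none of the allocations that it can choose there has the property.
Thus, neither kind of statement depends on tie-breaking.

For $\bp\in(0,\infty)^n$, the \emph{$\bp$-Nash rule} is the welfarist rule with function $\prod_{i\in N}x_i^{p_i}$.
MWNW is the $\bw$-Nash rule.
We write $\bone = (1,\dots,1)$.

\section{The Results} \label{sec:results}

We begin with three auxiliary lemmas.
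For $\rho > 0$ and $s\in[0,1)$, define
\[
\psi_\rho(s) = (1-s)^{-\rho}-1, \qquad
\kappa(\rho) = \max\left\{1,\frac{\rho+1}{2}\right\}, \qquad
E_k(\rho) = \sup_{\ell > k}\; (\ell-k)\,\psi_\rho\!\left(\frac1\ell\right),
\]
where $\ell$ ranges over integers.
The function $\psi_\rho$ is convex and increasing, and it maps $[0,1)$ onto $[0,\infty)$.
As we will see, $E_k(\rho)$ measures how much an agent can envy another under a Nash rule, after $k$ goods are removed, if the envied agent's exponent is $\rho$ times her own.

\begin{lemma}
\label{lem:E}
The following statements hold for every $\rho > 0$.
\begin{enumerate}[label=(\alph*)]
\item For all $s\in[0,1)$, we have $\psi_\rho(s) \le s\,(\rho + \kappa(\rho)\psi_\rho(s))$.
\item We have $\rho\le E_k(\rho) < \infty$, and $E_k(\rho) = \rho$ if and only if $\rho\le 2k-1$.
\item The function $t\mapsto \ln E_k(e^t)$ is convex on $\mathbb{R}$, and $E_k$ is continuous and strictly increasing.
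\item We have $(1+1/k)^\rho - 1 \le E_k(\rho) \le (k+1)\left((1+1/k)^\rho-1\right)$. If $\rho\ge 1$, then $E_1(\rho) = 2^\rho-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The binomial series gives $\psi_\rho(s) = \sum_{r\ge 1}c_r s^r$ with positive coefficients, where $c_1 = \rho$ and
\[
\frac{c_{r+1}}{c_r} = 1 + \frac{\rho-1}{r+1} \le \kappa(\rho).
\]
Hence $\psi_\rho(s) - \rho s = \sum_{r\ge1}c_{r+1}s^{r+1} \le \kappa(\rho)\,s\,\psi_\rho(s)$, which is (a).

The same series shows that for any fixed real number $c$, as $\ell\to\infty$,
\begin{equation}
\label{eq:expansion}
(\ell-c)\,\psi_\rho\!\left(\frac1\ell\right) = \rho + \frac{\rho}{\ell}\left(\frac{\rho+1}{2}-c\right) + O\!\left(\frac{1}{\ell^2}\right).
\end{equation}
Taking $c = k$, we find that $\rho\le E_k(\rho)<\infty$, and that $E_k(\rho) > \rho$ if $\rho > 2k-1$.
If $\rho\le 2k-1$, then $\kappa(\rho)\le k$, so (a) with $s = 1/\ell$ yields $(\ell-k)\psi_\rho(1/\ell)\le\rho$ for every $\ell > k$.
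This proves (b).

For (c), let $d = \ln\frac{\ell}{\ell-1} > 0$.
Then $\psi_{e^t}(1/\ell) = \sum_{r\ge1}d^r e^{rt}/r!$, and the logarithm of this sum is convex in $t$ by H\"older's inequality.
So $\ln E_k(e^t)$ is a finite-valued supremum of convex functions, which makes it convex and continuous.
By (b), the convex function $\ln E_k(e^t) - t$ vanishes for $t\le 0$ and is therefore non-decreasing.
It follows that $E_k$ is strictly increasing.

The lower bound in (d) is the term $\ell = k+1$.
For the upper bound, convexity and $\psi_\rho(0) = 0$ give $\ell\,\psi_\rho(1/\ell)\le(k+1)\,\psi_\rho(1/(k+1))$ for all $\ell > k$.
Lastly, when $k = 1$, the term with index $\ell$ equals $((1+v)^\rho-1)/v$ for $v = 1/(\ell-1)$.
If $\rho\ge1$, this is non-decreasing in $v$ by convexity, so it is largest at $\ell = 2$.
\end{proof}

The second lemma yields all of our positive results.
Like the arguments of \citet{CaragiannisKuMo19} and \citet{ChakrabortyIgSu21}, it starts from the fact that moving a single good cannot increase the welfare.

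\begin{lemma}
\label{lem:nash}
Suppose that the $\bp$-Nash rule can choose $A$ in a positive-admitting profile.
Let $i,j\in N$ be distinct, and let $\rho = p_j/p_i$.
\begin{enumerate}[label=(\alph*)]
\item There exists $B\subseteq A_j$ with $|B|\le k$ such that $u_i(A_j\setminus B)\le E_k(\rho)\,u_i(A_i)$.
\item For every $\lambda\ge0$, we have $\sum_{g\in A_j}\min\{u_i(g),\lambda\} \le \rho\,u_i(A_i) + \kappa(\rho)\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
All agents receive positive utility from $A$.
Rescaling $u_i$ does not affect the rule, so we may assume that $u_i(A_i) = 1$.
For each $g\in A_j$, define $s_g\in[0,1)$ by $u_i(g) = \psi_\rho(s_g)$.
Moving $g$ to agent~$i$ does not increase the welfare, so
\[
(1-s_g)^{-\rho}\left(1-\frac{u_j(g)}{u_j(A_j)}\right)^{\rho}\le 1.
\]
This means that $s_g\le u_j(g)/u_j(A_j)$, and therefore $\sum_{g\in A_j}s_g\le1$.

For (a), let $d = |A_j|$.
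If $d\le k$, we take $B = A_j$.
Otherwise, list the numbers $s_g$ as $s_1\ge\dots\ge s_d$, set $s_{d+1} = 0$, and let $B$ consist of the first $k$ goods in this order.
The numbers $\mu_\ell = \ell(s_\ell - s_{\ell+1})$ are non-negative and satisfy $\sum_{\ell=1}^d\mu_\ell = \sum_{r=1}^d s_r\le 1$ and $s_r = \sum_{\ell=r}^d\mu_\ell/\ell$.
Since $\psi_\rho$ is convex and $\psi_\rho(0) = 0$,
\[
u_i(A_j\setminus B) = \sum_{r=k+1}^d\psi_\rho(s_r)
\le \sum_{r=k+1}^d\sum_{\ell=r}^d\mu_\ell\,\psi_\rho\!\left(\frac1\ell\right)
= \sum_{\ell=k+1}^d\mu_\ell\,(\ell-k)\,\psi_\rho\!\left(\frac1\ell\right)
\le E_k(\rho).
\]

For (b), write $\min\{u_i(g),\lambda\} = \psi_\rho(s'_g)$, where $s'_g\le s_g$.
By Lemma~\ref{lem:E}(a), this quantity is at most $s_g(\rho+\kappa(\rho)\lambda)$.
Summing over $g\in A_j$ finishes the proof.
\end{proof}

Our negative results use the following profiles.
Given $\bx\in(0,\infty)^n$, distinct agents $i$ and $j$, a positive integer $\ell$, and $v > 0$, the profile $P(\bx,i,j,\ell,v)$ contains
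\begin{itemize}
\item one \emph{private good} for each agent $h\ne j$, worth $x_h$ to her and $0$ to everyone else;
\item $\ell$ \emph{contested goods}, each worth $x_j/\ell$ to agent $j$, $vx_i$ to agent $i$, and $0$ to everyone else.
\end{itemize}
Giving the private goods to their owners and all contested goods to $j$ produces the utility vector $\bx$, so this profile is positive-admitting.
A \emph{successor} of $\bx$ for this profile is a vector obtained from $\bx$ by multiplying $x_i$ by $(1+v)^t$ and $x_j$ by $(1-1/\ell)^t$, for some $t\in\{1,\dots,\ell\}$.
If $\ell\ge2$, all successors lie in $(0,\infty)^n$.

\begin{lemma}
\label{lem:test}
Suppose that in $P(\bx,i,j,\ell,v)$, the welfarist rule with function $f$ can choose an allocation in which agent $j$ does not receive all contested goods.
Then, $f(\bx')\ge f(\bx)$ for some successor $\bx'$ of $\bx$.
In particular, MWNW gives all contested goods to $j$ if $\ell = 1$, or if $\ell\ge2$ and $v < \psi_{w_j/w_i}(1/\ell)$.
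\end{lemma}

\begin{proof}
Let $\by$ be the utility vector of this allocation, so that $f(\by)\ge f(\bx)$.
Suppose that $j$ receives $\ell-t$ contested goods, where $t\ge1$.
By Bernoulli's inequality,
\[
y_i\le(1+tv)x_i\le(1+v)^tx_i \qquad\text{and}\qquad y_j = \left(1-\frac t\ell\right)x_j\le\left(1-\frac1\ell\right)^tx_j .
\]
Also, $y_h\le x_h$ for every other agent $h$.
Since $f$ is non-decreasing, the successor $\bx'$ with this value of $t$ satisfies $f(\bx')\ge f(\by)\ge f(\bx)$.
Under either condition in the last sentence of the lemma, we have $(1+v)^{w_i}(1-1/\ell)^{w_j} < 1$, so every successor has a lower weighted Nash welfare than $\bx$.
\end{proof}

We now turn to envy-freeness.
By Lemma~\ref{lem:E}, the function $\rho E_k(\rho)$ is continuous and strictly increasing, equals $1$ at $\rho = 1$, and is at least $R^2$ at $\rho = R$.
Hence, there is a unique $\rho^*\in[1,R]$ such that
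\[
\rho^* E_k(\rho^*) = R^2 .
\]
Let $\theta = \ln\rho^*/\ln R$ if $R > 1$, and let $\theta = 1$ if $R = 1$.

\begin{theorem}
\label{thm:envy}
Let $\alpha^* = \rho^*/R$.
\begin{enumerate}[label=(\alph*)]
\item The $\bp$-Nash rule with $p_i = w_i^\theta$ for all $i\in N$ guarantees $\alpha^*$-WEF$k$.
\item For every $\alpha\in(\alpha^*,1]$, there is a finite family of positive-admitting profiles with integer utilities such that every welfarist rule fails $\alpha$-WEF$k$ on at least one of them.
\item The largest $\alpha$ for which MWNW guarantees $\alpha$-WEF$k$ is $R/E_k(R)$.
\end{enumerate}
If $R\le 2k-1$, then $R/E_k(R) = \alpha^* = 1$. Otherwise, $R/E_k(R) < \alpha^* < 1$.
\end{theorem}

\begin{proof}
Write $\rho = \rho^*$.
Since $1/\rho\le1$, Lemma~\ref{lem:E}(b) gives $E_k(1/\rho) = 1/\rho$, and so
\begin{equation}
\label{eq:balance}
\alpha^* E_k(\rho) = R \qquad\text{and}\qquad \alpha^* E_k(1/\rho) = 1/R .
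\end{equation}
If $R\le 2k-1$, then $E_k(R) = R$ and thus $\rho = R$.
Otherwise, $E_k(R) > R$, which implies $\rho < R$ and $E_k(\rho) < E_k(R)$.
This proves the last two sentences of the theorem.

For (a), Lemma~\ref{lem:nash}(a) shows that it is enough to verify $\alpha^*E_k(r^\theta)\le r$ for every ratio $r = w_j/w_i$.
All of these ratios lie in $[1/R,R]$.
By Lemma~\ref{lem:E}(c), $\ln(E_k(r^\theta)/r)$ is a convex function of $\ln r$, so we only need to consider $r = R$ and $r = 1/R$.
These two cases are exactly \eqref{eq:balance}.

From now on, label the agents so that $w_1 = w_{\min}$ and $w_2 = w_{\max}$.
For (c), the same convexity argument with $1$ in place of $\theta$ gives $E_k(r)/r\le E_k(R)/R$ for all $r\in[1/R,R]$, so MWNW guarantees the stated factor.
If $\alpha > R/E_k(R)$, we can pick $\ell > k$ and $v < \psi_R(1/\ell)$ with $\alpha(\ell-k)v > R$.
By Lemma~\ref{lem:test}, MWNW gives all contested goods of $P(\bone,1,2,\ell,v)$ to agent~$2$, which violates $\alpha$-WEF$k$ for agent~$1$.

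It remains to prove (b).
The idea is that a rule with a better guarantee must accept transfers between agents $1$ and $2$ in both directions, at rates so poor that both agents eventually lose.
Let $\alpha\in(\alpha^*,1]$.
By \eqref{eq:balance} and the definition of $E_k$, there are integers $\ell_1,\ell_2 > k$ and positive rational numbers $v_1,v_2$ such that
\begin{align}
\alpha(\ell_1-k)v_1 &> R, & \alpha(\ell_2-k)v_2 &> 1/R, \label{eq:unfair}\\
v_1 &< \psi_\rho(1/\ell_1), & v_2 &< \psi_{1/\rho}(1/\ell_2). \label{eq:lossy}
\end{align}
For $\bx\in(0,\infty)^n$, let $(i,j) = (1,2)$ if $x_1\le x_2$ and $(i,j) = (2,1)$ otherwise, and let $P(\bx) = P(\bx,i,j,\ell_i,v_i)$.
Suppose that agent $j$ receives all contested goods in $P(\bx)$.
Then agent $i$ has utility at most $x_i$, while she values $j$'s bundle at $(\ell_i-k)v_ix_i$ or more after any $k$ goods are removed.
By \eqref{eq:unfair}, such an allocation is not $\alpha$-WEF$k$.

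Define a \emph{step} as replacing $\bx$ by one of its successors for $P(\bx)$, and let
\[
\gamma = \max\left\{(1+v_1)\left(1-\frac1{\ell_1}\right)^{\rho},\ (1+v_2)^\rho\left(1-\frac1{\ell_2}\right)\right\},
\qquad
C = \max_{i\in\{1,2\}}\left(\frac{1+v_i}{1-1/\ell_i}\right)^{\ell_i}.
\]
We have $\gamma < 1$ by \eqref{eq:lossy}.
Every step leaves $x_3,\dots,x_n$ unchanged and multiplies $x_1x_2^\rho$ by at most $\gamma$.
It multiplies $x_1/x_2$ by a factor in $[1,C]$ if $x_1\le x_2$, and by a factor in $[1/C,1]$ otherwise.
Hence, steps preserve the condition $1/C\le x_1/x_2\le C$.
Fix a positive integer $T$ with $C^{1+\rho}\gamma^T < 1$.
For any $K > 0$, every vector $\bx$ reached from $K\bone$ in $T$ steps satisfies
\[
\max\{x_1,x_2\}^{1+\rho} \le C^{1+\rho}\,x_1x_2^\rho \le C^{1+\rho}\gamma^TK^{1+\rho} < K^{1+\rho}.
\]
Thus, $x_1,x_2 < K$ and $x_h = K$ for all $h\ge3$.

Our family consists of the profiles $P(\bx)$ for all $\bx$ that can be reached from $K\bone$ in fewer than $T$ steps.
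The family is finite, and each utility in it is $K$ times a rational number that does not depend on $K$.
We choose $K$ so that all of these utilities are integers.
Suppose that the welfarist rule with function $f$ does not fail $\alpha$-WEF$k$ on any profile in the family.
In each of them, it can then choose an allocation in which $j$ does not receive all contested goods.
Applying Lemma~\ref{lem:test} repeatedly, we obtain $T$ consecutive steps from $K\bone$ along which $f$ never decreases.
The final vector $\bx$ is positive and satisfies $f(\bx)\ge f(K\bone)$, although $x_1,x_2 < K$ and all other entries equal $K$.
This contradicts the strict monotonicity of $f$.
\end{proof}

For fixed $k$ and $R\to\infty$, Lemma~\ref{lem:E}(d) gives $\ln\rho^* + \rho^*\ln(1+1/k) = 2\ln R + O(1)$.
The optimal factor and the factor of MWNW are therefore
\[
\alpha^* = \frac{2+o(1)}{\ln(1+1/k)}\cdot\frac{\ln R}{R}
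\qquad\text{and}\qquad
\frac{R}{E_k(R)} = \Theta\!\left(R\left(\frac{k}{k+1}\right)^{R}\right).
\]

One might hope to beat $\alpha^*$ by considering only \emph{normalized} profiles, in which $u_i(G) = 1$ for all $i$.
This is impossible if $n\ge3$ and the rule guarantees positive utility to every agent.\footnote{With equal weights, the case $n\ge3$ is also where normalization ceases to help additive welfarist rules attain EF1 \citep{EckartPsVe24,CelineSuYu26}.}
Indeed, start the steps above from the vector whose third entry is $1$ and whose other entries are $K$.
Take $K$ so small that, throughout the resulting family, each agent other than $3$ has total utility at most $1$.
Then raise these agents' utilities for the private good of agent $3$ until all totals equal $1$.
Agent $3$ values no other good, so the rule must give this good to her, and the proof goes through unchanged.

For proportionality, in contrast, no welfarist rule improves on MWNW.

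\begin{theorem}
\label{thm:prop}
Let $\beta^* = \min\left\{1,\frac{k}{(n-1)w_{\max}}\right\}$.
\begin{enumerate}[label=(\alph*)]
\item MWNW guarantees $\beta^*$-WPROP$k$.
\item For every $\beta\in(\beta^*,1]$, there is a finite family of positive-admitting profiles with integer utilities such that every welfarist rule fails $\beta$-WPROP$k$ on at least one of them.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $A$ be an allocation that MWNW can choose in a positive-admitting profile, and let $i\in N$.
If $|G\setminus A_i|\le k$, we take $B = G\setminus A_i$.
Otherwise, let $B$ consist of $k$ goods that $i$ values most in $G\setminus A_i$, and let $\lambda = \min_{g\in B}u_i(g)$.
By Lemma~\ref{lem:nash}(b),
\begin{align*}
u_i(G) &= u_i(A_i) + \sum_{j\ne i}\sum_{g\in A_j}\min\{u_i(g),\lambda\} + (u_i(B)-k\lambda)\\
&\le \frac{u_i(A_i)}{w_i} + \lambda\sum_{j\ne i}\kappa\!\left(\frac{w_j}{w_i}\right) + (u_i(B)-k\lambda).
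\end{align*}
Observe that $w_i\,\kappa(w_j/w_i) = \max\{w_i,(w_i+w_j)/2\}\le w_{\max}$ and $u_i(B)-k\lambda\ge0$.
Multiplying by $\beta^*w_i$, we get
\[
\beta^*w_i\,u_i(G) \le u_i(A_i) + \beta^*(n-1)w_{\max}\lambda + (u_i(B)-k\lambda) \le u_i(A_i\cup B).
\]

For (b), relabel the agents so that $w_1 = w_{\max}$.
As $\beta w_1(n-1) > k$, there is a positive integer $M$ such that $D = 1+(n-1)M$ satisfies $\beta w_1D > 1+kM$.
Choose an integer $\ell\ge2$ with $\beta w_{\min}(\ell+1) > k+1$ and a positive integer $T$ with $D(1-1/\ell)^T < 1$.

For $K > 0$, let $Q$ be the profile with goods $g_1,\dots,g_n$ in which $u_h(g_h) = K$ for all $h\in N$, $u_1(g_h) = MK$ for all $h\ne1$, and all other utilities are $0$.\footnote{The use of exactly $n$ goods follows the example by which \citet{ChakrabortyScSu21} showed that MWNW violates WPROP1.}
For $h\ne1$, let $\bx^h$ be the vector whose first entry is $DK$, whose $h$-th entry is $2^{-\ell T}K$, and whose other entries are $K$.
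An \emph{$h$-step} replaces $\bx$ by one of its successors for $P(\bx,h,1,\ell,1)$.
Our family consists of $Q$ and, for each $h\ne1$, the profiles $P(\bx,h,1,\ell,1)$ for all $\bx$ reachable from $\bx^h$ in fewer than $T$ $h$-steps.
As before, this family is finite, and a suitable $K$ makes all utilities integers.

Suppose that the welfarist rule with function $f$ does not fail $\beta$-WPROP$k$ on any of these profiles.
In $Q$, the choice of $M$ forces every $\beta$-WPROP$k$ allocation to give agent $1$ a good $g_h$ with $h\ne1$.
Agent $h$ then has utility $0$, so the utility vector is at most $\bx^h$ in every coordinate.
Since $K\bone$ is also a utility vector in $Q$, we have $f(\bx^h)\ge f(K\bone)$ for some $h\ne1$.

Next, if agent $1$ receives all contested goods in $P(\bx,h,1,\ell,1)$, then agent $h$ has utility at most $(k+1)x_h$ even after adding $k$ goods.
As $u_h(G) = (\ell+1)x_h$, this violates $\beta$-WPROP$k$.
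Lemma~\ref{lem:test} therefore provides $T$ consecutive $h$-steps from $\bx^h$ along which $f$ never decreases.
Each of them multiplies $x_1$ by at most $1-1/\ell$ and $x_h$ by at most $2^\ell$.
The final vector $\bx$ is positive and has $x_1 < K$, $x_h\le K$, and all other entries equal to $K$.
Yet $f(\bx)\ge f(K\bone)$, which contradicts the strict monotonicity of $f$.
\end{proof}

It remains to show that MWNW is unique when the exact guarantees are attainable.
The next lemma adapts the identical-good argument of \citet{CelineSuTe26} to weights, with strict inequalities taking the place of continuity.
We say that $f$ \emph{refines MWNW} if $f(\bx) > f(\by)$ for all $\bx,\by\in[0,\infty)^n$ with $\prod_{i\in N}x_i^{w_i} > \prod_{i\in N}y_i^{w_i}$.
In that case, in any positive-admitting profile, the rule with function $f$ can only choose MWNW allocations.

\begin{lemma}
\label{lem:quota}
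Let $f$ be a welfare function and $c\ge0$.
Suppose that in every positive-admitting identical-good profile, the welfarist rule with function $f$ can choose an allocation $A$ with $|A_i|\ge w_i|G|-c$ for all $i\in N$.
Then, $f$ refines MWNW.
\end{lemma}

\begin{proof}
We first claim that $f(\by) < f(\bx)$ whenever $\bx,\by\in(0,\infty)^n$ satisfy $\sum_{i\in N}w_iy_i/x_i < 1$.
Pick $\sigma$ strictly between this sum and $1$.
For $L\ge n$, consider $L$ goods, each worth $\sigma x_i/(w_iL)$ to agent $i$.
Let $A$ be the allocation from the assumption, and let $\bz^L$ be its utility vector.
Since the bundle sizes sum to $L$, we have $w_iL-c\le|A_i|\le w_iL+(n-1)c$, so $\bz^L\to\sigma\bx$ as $L\to\infty$.
Thus, $f(\bz^L) < f(\bx)$ for large $L$.
For large $L$ we also have $\sum_{i\in N}\lceil w_iLy_i/(\sigma x_i)\rceil\le L$, so some allocation gives each agent $i$ utility at least $y_i$.
Hence $f(\by)\le f(\bz^L)$, and the claim follows.

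Now let $\prod_{i\in N}x_i^{w_i} > \prod_{i\in N}y_i^{w_i}$.
Then $\bx$ is positive.
Since $f$ is non-decreasing, we may replace any zero entries of $\by$ by positive numbers small enough to preserve the inequality.
For a sufficiently large integer $S$,
\[
\sum_{i\in N}w_i\left(\frac{y_i}{x_i}\right)^{1/S} = 1 + \frac1S\sum_{i\in N}w_i\ln\frac{y_i}{x_i} + O\!\left(\frac1{S^2}\right) < 1 .
\]
By the claim, $f$ strictly decreases along the vectors $(x_i(y_i/x_i)^{t/S})_{i\in N}$ for $t = 0,1,\dots,S$, which lead from $\bx$ to $\by$.
\end{proof}

We can now state precisely when the characterization extends.

\begin{theorem}
\label{thm:char}
If $R\le 2k-1$, the following statements are equivalent for every welfare function $f$:
\begin{enumerate}[label=(\alph*)]
\item The welfarist rule with function $f$ guarantees WEF$k$.
\item The welfarist rule with function $f$ does not fail WEF$k$ on any positive-admitting identical-good profile.
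\item The function $f$ refines MWNW.
\end{enumerate}
If $R > 2k-1$, no welfare function satisfies (a).
Both conclusions also hold for WPROP$k$, with the two cases being $(n-1)w_{\max}\le k$ and $(n-1)w_{\max} > k$.
\end{theorem}

\begin{proof}
The impossibility statements follow from Theorem~\ref{thm:envy}(b) and Theorem~\ref{thm:prop}(b).
Within the thresholds, (a) $\Rightarrow$ (b) is immediate, and (c) $\Rightarrow$ (a) follows from Theorem~\ref{thm:envy}(c) and Theorem~\ref{thm:prop}(a).
For (b) $\Rightarrow$ (c), consider a positive-admitting identical-good profile.
A WPROP$k$ allocation satisfies $|A_i|\ge w_i|G|-k$.
A WEF$k$ allocation satisfies $w_j|A_i|\ge w_i(|A_j|-k)$ for all $j$, and summing over $j$ gives $|A_i|\ge w_i|G|-nk$.
In both cases, Lemma~\ref{lem:quota} applies.
\end{proof}

Two features of the result for equal weights are lost.
First, envy-freeness and proportionality no longer go together.
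With two agents, a welfarist rule can always guarantee WPROP1, whereas WEF$k$ requires $k\ge(R+1)/2$.
With eight agents whose weights are in ratio $3:1:\cdots:1$, it can guarantee WEF2 but not WPROP2.

Second, identical goods need not reveal a violation.
For $\bw = (1/3,2/3)$, no welfarist rule guarantees WEF1, yet MWNW is WEF1 on all positive-admitting identical-good profiles.
To see this, note that the condition for agent $2$ holds by Lemma~\ref{lem:nash}(a).
If it were violated for agent $1$ holding $d \ge 1$ goods, then agent $2$ would hold at least $2d+2$ goods.
Moving one of them would multiply $x_1x_2^2$ by at least $\frac{(2d+1)^2}{4d(d+1)} > 1$, a contradiction.

Finally, the impossibility for WEF1 does not come from our way of extending EF1 to weights.
For $a,b\in[0,1]$, \citet{ChakrabortySeSu22} call an allocation \emph{WEF$(a,b)$} if for all $i,j\in N$, some $B\subseteq A_j$ with $|B|\le1$ satisfies
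\[
\frac{u_i(A_i)+b\,u_i(B)}{w_i}\ge\frac{u_i(A_j)-a\,u_i(B)}{w_j}.
\]
Each notion WEF$(a,1-a)$ reduces to EF1 for equal weights.
These authors showed that each of them can always be satisfied, but is violated by MWNW for some weights.
Our lemmas extend the latter result to all welfarist rules and all unequal weights.

\begin{corollary}
\label{cor:ab}
Some welfarist rule guarantees WEF$(a,b)$ if and only if $a+b/R\ge1$ and $a+bR\ge(R+1)/2$, and the function of any such rule refines MWNW.
In particular, if $R > 1$, no welfarist rule guarantees WEF$(a,1-a)$ for any $a\in[0,1]$.
\end{corollary}

\begin{proof}
With $r = w_j/w_i$, the defining inequality reads $u_i(A_j)\le r\,u_i(A_i)+(a+br)\,u_i(B)$.
If both conditions hold, then $a+br\ge1$ for all $r\ge1/R$.
The affine function $a+br-(r+1)/2$ is then non-negative at $r = 1$ and at $r = R$, so $a+br\ge\kappa(r)$ on $[1/R,R]$.
By Lemma~\ref{lem:nash}(b) with $\lambda = \max_{g\in A_j}u_i(g)$, MWNW guarantees WEF$(a,b)$.

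Conversely, suppose that the rule with function $f$ guarantees WEF$(a,b)$.
In a positive-admitting identical-good profile, its allocations satisfy $w_j(|A_i|+1)\ge w_i(|A_j|-1)$, and summing over $j$ gives $|A_i|\ge w_i|G|-n-1$.
So $f$ refines MWNW by Lemma~\ref{lem:quota}.
Fix distinct $i$ and $j$, let $r = w_j/w_i$ and $c = a+br$, and consider $P(\bone,i,j,\ell,v)$ with either $\ell = 1$, or $\ell\ge2$ and $v < \psi_r(1/\ell)$.
By Lemma~\ref{lem:test}, the rule gives all contested goods to $j$, and agent $i$ must receive her private good.
Hence $(\ell-c)v\le r$.
Taking $\ell = 1$ and $v\to\infty$ gives $c\ge1$.
Letting $v$ approach $\psi_r(1/\ell)$ and using \eqref{eq:expansion} gives $c\ge(r+1)/2$.
The cases $r = 1/R$ and $r = R$ yield the two conditions.

If $R > 1$ and $a+b = 1$, the first condition forces $(a,b) = (1,0)$, which violates the second.
\end{proof}

\end{document}
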